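# A constant-factor formula for stochastic K-adaptability under independent new-better-than-used uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $K$-adaptability approach to two-stage stochastic optimization, $K$ second-stage policies are prepared in advance and the cheapest one is used once the data are known. We determine the optimal expected cost up to an absolute constant factor, for every $K$, under two assumptions. The uncertain parameters are independent and new better than used, which includes nonnegative uniform, exponential and log-concave parameters. The costs are nonnegative, and monotone and sublinear in these parameters. The formula is an ordinary, fully adaptive two-stage problem in which each policy is charged at least the $1/(2K)$-quantile of its own cost. Solving its second stage for $K$ random scenarios yields policies that attain the bound in expectation. A version for uncertain capacity constraints holds with capacities enlarged fourfold. For a fixed first-stage decision and independent nonnegative log-concave edge costs, we obtain constant-factor approximations for $K$-adaptable shortest paths, spanning trees and perfect matchings, in randomized time polynomial in $K$ and the instance size. For general binary linear problems with such costs, a linear optimization oracle gives ratio $O(1/\varepsilon)$ with $K^{1+\varepsilon}$ policies. This trade-off is optimal for polynomially many oracle calls.

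**Key Words:** Two-stage stochastic programming, $K$-adaptability, Approximation algorithms.

## 1 Introduction

A two-stage stochastic program allows a different second-stage decision in every scenario. When each decision has to be checked or rehearsed beforehand, only a limited number $K$ of them can be kept ready. The planner then needs to know what can be achieved with $K$ policies, and how to find them.

Donnini, De Santis and Kurtz studied both questions for two-stage problems with $\ell$ scenarios. They bound the loss against full adaptability by $\frac{\ell-K+1}{\ell}L\operatorname{diam}(Y)$, where $L$ is a Lipschitz constant and $Y$ is the set of policies. They solve the problem exactly by branching over partitions of the scenarios. Their bound is tight up to a constant in the worst case, but it says little about a given instance. For example, $n$ independent parameters with two values each generate $2^n$ scenarios, and the bound is not even halved before $K=2^{n-1}$.

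We show that, for a large class of problems with independent parameters, both questions have an answer that is accurate to a constant factor on every instance. There are two evident limits on what $K$ policies can do. A policy helps in a scenario only if it is cheap in that scenario. Moreover, $K$ policies that are each cheap with probability far below $1/K$ are, most of the time, all expensive. Our main theorem says that there is no other obstruction. If $g(y,\xi)$ is the cost of policy $y$ in scenario $\xi$, and $q(y)$ is the $1/(2K)$-quantile of this cost, then

$$
\inf_{y^1,\dots,y^K}\mathbb E\min_{j\le K}g(y^j,\xi)=\Theta\Big(\mathbb E\min_y\max\{g(y,\xi),q(y)\}\Big). \tag{1}
$$

On the right-hand side the policies no longer interact, and no partition of the scenarios appears.

The substance of (1) is the upper bound. The regions in which different policies are cheap have different shapes and may overlap heavily, so $K$ regions of probability about $1/K$ need not cover much. We control the overlap by considering the coordinatewise minimum of the scenario that generated a policy and the scenario in which it is used.

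**Contributions.** All upper bounds concern minimization with nonnegative costs.

- We prove (1), with constants $1/2$ and $20$, for independent new-better-than-used parameters and costs that are monotone and sublinear in them (Theorem 1). The policies may be mixed-integer, and the costs may be nonlinear in the policy. Neither hypothesis on the distribution can be dropped.
- Under the same assumptions, if the first-stage set $X$ is finite, an extensive formulation with $O(1+\log|X|)$ scenarios finds a constant-factor optimal first-stage decision with probability $0.8$, whatever the value of $K$ (Corollary 1).
- For monotone sublinear capacity constraints, $\lceil K/\varepsilon^2\rceil$ sampled policies match the success probability of any $K$ policies up to $2\varepsilon$, once the cost target and the capacities are multiplied by four (Theorem 2).
- For binary linear problems with independent log-concave costs and a fixed first stage, we give polynomial-time algorithms (Theorem 3). They achieve a constant ratio with $K$ policies for paths, trees and matchings. Given only a linear optimization oracle, they achieve ratio $O(1/\varepsilon)$ with $K^{1+\varepsilon}$ policies, which is optimal in that model (Theorem 4).

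**Outline.** Section 2 defines the problem and its surrogate. Section 3 proves the approximation guarantees. Section 4 develops the algorithms and states the oracle lower bound, which is proved in the Appendix. Section 5 lists open questions.

### 1.1 Related Literature

Finite adaptability was introduced for robust optimization by Bertsimas and Caramanis (2010). Buchheim and Pruente (2019) and Malaguti et al. (2022) give hardness results and exact methods for the stochastic version without a first stage. This version is closely related to the segmentation problems of Kleinberg et al. (2004), and Khir et al. (2026) apply it to workload balancing. Rezaei et al. (2026) prove a convergence rate $O(K^{-\alpha/n})$ for convex problems that are $\alpha$-Hölder in $n$ parameters. This rate and the bound of Donnini et al. need no independence, but they are one-sided worst-case estimates.

The closest algorithmic result is due to Drygala et al. (2024). They obtain a constant-factor approximation, polynomial in $K$, for maximization over a matroid with independent Bernoulli values. We treat minimization and different distributions, so neither result contains the other. We know of no earlier constant-factor formula of the type (1) for arbitrary feasible sets.

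Dimension-free sparsification is known for decision lists (Lovett et al. 2020) and for suprema of Gaussian processes (De et al. 2024, Nadimpalli 2026). The role of the quantile in (1) resembles that of small-ball probabilities in Gaussian quantization (Dereich et al. 2003), where all regions are translates of one ball.

Our proofs use several established ideas. Combining two independent samples is a form of sprinkling, familiar from percolation and from the work of Alweiss et al. (2021) on sunflowers. The new-better-than-used property comes from reliability theory (Barlow and Proschan 1975), and van den Berg and Kesten (1985) used it to prove inequalities for percolation. Tracking the gain of one additional policy follows the analysis of greedy algorithms (Nemhauser et al. 1978).

## 2 Preliminaries

### 2.1 Problem Definitions

Let $X$ be the set of first-stage decisions, with cost $f:X\to[0,\infty)$. For $x\in X$, the policies form a nonempty compact set $Y(x)\subseteq\mathbb R^{n_y}$, which may involve integrality constraints. The scenario $\xi$ is a random vector in $\mathbb R^n_+$, and the second-stage cost $g(y,\xi)\ge0$ is continuous. The $K$-adaptability problem is

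$$
\operatorname{opt}(K):=\inf_{x\in X}\ f(x)+Q_K(x),\qquad Q_K(x):=\inf_{y^1,\dots,y^K\in Y(x)}\mathbb E\min_{j\le K}g(y^j,\xi).
$$

Full adaptability corresponds to $Q_\infty(x):=\mathbb E\min_{y\in Y(x)}g(y,\xi)$. Uncertain constraints are added in Section 3.4.

**Assumption 1.** *The coordinates of $\xi$ are independent and new better than used (NBU), that is,*
$$
\mathbb P(\xi_i>s+t)\le\mathbb P(\xi_i>s)\,\mathbb P(\xi_i>t)\qquad\text{for all }s,t\ge0 .
$$

Nonnegative constants are NBU, and so is the uniform distribution on $\{1,\dots,m\}$. Every log-concave density on $[0,\infty)$ is NBU, because its survival function is log-concave and equals one at zero.

**Assumption 2.** *For every $y$, the function $g(y,\cdot)$ is monotone and sublinear on $\mathbb R^n_+$. That is, it is nondecreasing in each coordinate, subadditive and positively homogeneous.*

Assumption 2 holds for $g(y,\xi)=\xi^\top a(y)$ with any $a(y)\ge0$, and hence for linear and quadratic objectives with nonnegative coefficients and variables. Deterministic costs are included through a constant coordinate of $\xi$. Correlated cost vectors $M\xi$ with a nonnegative matrix $M$ are also covered, as are bottleneck and maximum-workload objectives.

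### 2.2 Quantile-Based Surrogate

For $p\in(0,1)$ let
$$
q_p(y):=\inf\{t\ge0:\ \mathbb P(g(y,\xi)\le t)\ge p\}.
$$
We define
$$
Z_p(x,\xi):=\min_{y\in Y(x)}\max\{g(y,\xi),q_p(y)\},\qquad R_p(x):=\mathbb E\,Z_p(x,\xi). \tag{2}
$$
The function $q_p$ is lower semicontinuous by Fatou's lemma. Hence a minimizer in (2) exists and can be chosen measurably in $\xi$ (Rockafellar and Wets 1998, Theorem 14.37).

**Definition 1.** *A $(p,k)$-sample is a list $y^1,\dots,y^k$, where $y^j$ is this minimizer for the scenario $\xi^j$ and $\xi^1,\dots,\xi^k$ are independent copies of $\xi$.*

The cost of a list is $\min_j g(y^j,\xi)$ for a further independent scenario $\xi$. Expectations and probabilities include the randomness of the list. When $x$ is fixed, we omit it from the notation.

### 2.3 Properties of NBU Vectors

We write $u\wedge v$ for the coordinatewise minimum and $u^+$ for the positive part. We write $U\preceq V$ if $\mathbb E\varphi(U)\le\mathbb E\varphi(V)$ for all nondecreasing $\varphi\ge0$. For vectors with independent coordinates, this order can be checked one coordinate at a time. Let $N_p$ be geometric on $\{1,2,\dots\}$ with success probability $p$.

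**Lemma 1.** *Let Assumption 1 hold, and let $\zeta,\xi^1,\xi^2,\dots$ be independent copies of $\xi$.*

*(a) If $\eta_1,\dots,\eta_m>0$ sum to one, then $\xi\preceq(\xi^1/\eta_1)\wedge\dots\wedge(\xi^m/\eta_m)$.*

*(b) If $a\in\mathbb R^n_+$ and $\psi(u,v)\ge0$ is measurable and nonincreasing in $v$, then*
$$
\mathbb E\,\psi\big(\xi\wedge a,(\xi-a)^+\big)\ge\mathbb E\,\psi(\xi\wedge a,\zeta).
$$

*(c) Let $\varphi\ge0$ be nondecreasing, with $\varphi(\lambda u)\le\lambda\varphi(u)$ for $\lambda\ge1$. If $\mathbb P(\varphi(\xi)\le t)\ge p>0$, then $\varphi(\xi)\preceq tN_p$. In particular, $\mathbb E\varphi(\xi)\le t/p$.*

*Proof.* Let $\bar F_i(t)=\mathbb P(\xi_i>t)$. Part (a) follows from $\bar F_i(t)\le\prod_j\bar F_i(\eta_jt)$.

For (b), condition on the set $I=\{i:\xi_i>a_i\}$ and on $(\xi_i)_{i\notin I}$. This determines $\xi\wedge a$. The coordinates of $(\xi-a)^+$ are conditionally independent and vanish outside $I$. For $i\in I$, the conditional probability that $\xi_i-a_i>t$ is $\bar F_i(a_i+t)/\bar F_i(a_i)\le\bar F_i(t)$. Thus $(\xi-a)^+\preceq\zeta$ under the conditional law, which proves (b).

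For (c), let $m$ be a positive integer. Part (a) with equal weights gives
$$
\mathbb P(\varphi(\xi)>mt)\le\mathbb P(\varphi(\xi/m)>t)\le\mathbb P\big(\varphi(\xi^1\wedge\dots\wedge\xi^m)>t\big)\le(1-p)^m .
$$
The last step holds because the event forces $\varphi(\xi^j)>t$ for all $j\le m$. This proves (c) for $t>0$. For $t=0$, let $m\to\infty$. $\square$

## 3 Approximation Guarantees

The following is our main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $K\ge1$ and $x\in X$.*

*(a) For $p=1/(2K)$,*
$$
\tfrac12R_p(x)\le Q_K(x)\le20\,R_p(x),
$$
*and a $(p,K)$-sample has expected cost at most $20R_p(x)$. Consequently, $\nu:=\inf_{x\in X}f(x)+R_p(x)$ satisfies $\nu/2\le\operatorname{opt}(K)\le20\nu$.*

*(b) For $\varepsilon\in(0,1)$, an $(\varepsilon/K,\lceil8K/\varepsilon^2\rceil)$-sample has expected cost at most $\frac{4+2\varepsilon}{1-\varepsilon}\,Q_K(x)$.*

We prove the two directions separately.

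### 3.1 The lower bound

This direction needs only independence and monotonicity.

**Proposition 1.** *Let $\xi$ have independent coordinates, and let each $g(y,\cdot)$ be nondecreasing, possibly with the value $+\infty$. Let $p<1/K$. For all $y^1,\dots,y^K\in Y$ and $t\ge0$,*
$$
\mathbb P\Big(\min_{j\le K}g(y^j,\xi)>t\Big)\ge(1-Kp)\,\mathbb P(Z_p(\xi)>t).
$$
*In particular, $Q_K\ge(1-Kp)R_p$.*

*Proof.* Let $J=\{j:q_p(y^j)\le t\}$. Let $E_1$ be the event that $g(y^j,\xi)>t$ for all $j\in J$, and let $E_2$ be the same event for the indices outside $J$.

If $Z_p(\xi)>t$, then $E_1$ occurs. For $j\notin J$ we have $\mathbb P(g(y^j,\xi)\le t)<p$, so $\mathbb P(E_2)\ge1-Kp$. Both events are increasing in $\xi$, and increasing events are positively correlated under a product measure (Harris 1960). Hence
$$
\mathbb P(E_1\cap E_2)\ge(1-Kp)\,\mathbb P(Z_p(\xi)>t).
$$
Integrating over $t$ gives the last claim. $\square$

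### 3.2 The upper bound

The next result applies to any rule that produces a policy from a scenario. We will need this freedom in Section 4.

**Proposition 2.** *Let Assumptions 1 and 2 hold and let $p\in(0,1)$. Let $(\xi^j,y^j)$, $j\ge1$, be independent and identically distributed pairs, where $\xi^j$ has the law of $\xi$ and $y^j\in Y$ may depend on $\xi^j$ in any way. Suppose that*
$$
A:=\mathbb E\,g(y^1,\xi^1)\qquad\text{and}\qquad B:=\mathbb E\,q_p(y^1)
$$
*are finite. Then, for all $k\ge1$ and $\eta\in(0,1)$,*
$$
\mathbb E\min_{j\le k}g(y^j,\xi)\le\frac A{1-\eta}+\frac B\eta\Big(1+\frac4{\eta pk}\Big). \tag{3}
$$

*Proof.* Put $G_j(u)=\min_{i\le j}g(y^i,u)$ and $e_j=\mathbb E\,G_j(\xi)$. The function $G_j$ is nondecreasing and positively homogeneous. Lemma 1(c) gives $e_1\le B/p$, so we may assume $B>0$.

We first bound the gain from one more policy. Let $y=y^{j+1}$ and $a=\frac\eta{1-\eta}\xi^{j+1}$. Since $\xi\wedge a\le\xi\le a+(\xi-a)^+$, Assumption 2 gives
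$$
G_j(\xi)-g(y,\xi)\ge G_j(\xi\wedge a)-g(y,a)-g\big(y,(\xi-a)^+\big).
$$
Condition on the first $j+1$ pairs, which fixes $G_j$, $y$ and $a$. Lemma 1(b), followed by Lemma 1(c), yields
$$
\begin{aligned}
e_j-e_{j+1}&=\mathbb E\big(G_j(\xi)-g(y,\xi)\big)^+\\
&\ge\mathbb E\big(G_j(\xi\wedge a)-g(y,a)-g(y,\zeta)\big)^+\\
&\ge\mathbb E\big(G_j(\xi\wedge a)-g(y,a)-q_p(y)N_p\big)^+,
\end{aligned}
$$
where $\zeta$ and $N_p$ are independent of everything else.

Next, observe that
$$
\xi\wedge a=\eta\Big(\frac\xi\eta\wedge\frac{\xi^{j+1}}{1-\eta}\Big),
$$
and that this vector is independent of $G_j$. By Lemma 1(a), $\mathbb E\,G_j(\xi\wedge a)\ge\eta e_j$. Also, $\mathbb E\,g(y,a)=\eta A/(1-\eta)$. Jensen's inequality, conditionally on $N_p$, now gives
$$
e_j-e_{j+1}\ge\mathbb E\Big(\eta e_j-\frac{\eta A}{1-\eta}-BN_p\Big)^+. \tag{4}
$$

It remains to solve this recursion. Define
$$
v_j:=\frac\eta B\Big(e_j-\frac A{1-\eta}\Big)-1 .
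$$
The sequence $(v_j)$ is nonincreasing, $v_1\le1/p$, and (3) is equivalent to $v_k\le4/(\eta pk)$. We may therefore assume $v_k>0$.

For $0\le z\le1/p$ we have $\mathbb P(N_p\le1+z)\ge1-e^{-pz}\ge pz/2$. So for $j<k$, inequality (4) gives
$$
v_j-v_{j+1}\ge\eta\,\mathbb E(1+v_j-N_p)^+=\eta\int_0^{v_j}\mathbb P(N_p\le1+z)\,dz\ge\frac{\eta p}4v_j^2 .
$$
Dividing by $v_jv_{j+1}\le v_j^2$ shows that $1/v_{j+1}\ge1/v_j+\eta p/4$. Since $1/v_1\ge p\ge\eta p/4$, we obtain $1/v_k\ge\eta pk/4$. $\square$

*Proof of Theorem 1.* A $(p,k)$-sample has $A\le R_p$ and $B\le R_p$, and $R_p$ is finite by Lemma 1(c).

For (a), the lower bound is Proposition 1. With $k=K$ and $\eta=3/4$, the right-hand side of (3) equals $4A+\frac{140}9B\le20R_p$. The statement on $\nu$ follows because $f\ge0$.

For (b), take $\eta=1/2$. As $pk\ge8/\varepsilon$, the expected cost is at most $(4+2\varepsilon)R_p$. Proposition 1 gives $R_p\le Q_K/(1-\varepsilon)$. $\square$

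**Remark 1.** *The theorem remains informative when the noise is small compared with the total cost. Suppose $g(y,\xi)=c(y)+g_0(y,\xi)$, where $g_0$ satisfies Assumption 2, and let $c_0=\min_{y\in Y}c(y)$. Subtracting $c_0$ does not change the optimal policies. Applied to $g-c_0$, with a constant coordinate for the deterministic part, Theorem 1 determines $Q_K-c_0$ up to the same constants.*

### 3.3 Consequences and examples

Since the surrogate is an ordinary two-stage problem, it has an extensive formulation. The number of scenarios it needs does not depend on $K$.

**Corollary 1.** *Let Assumptions 1 and 2 hold and let $X$ be finite. Put $p=1/(2K)$ and draw $\ell=\lceil8\ln(10|X|)\rceil$ independent scenarios $\xi^1,\dots,\xi^\ell$. Let $\hat x$ be optimal for*
$$
\begin{aligned}
\min\ &f(x)+\frac1\ell\sum_{s=1}^\ell\max\{g(y_s,\xi^s),q_p(y_s)\}\\
\text{s.t. }&x\in X,\quad y_s\in Y(x),\quad s=1,\dots,\ell .
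\end{aligned}
$$
*With probability at least $0.8$, we have $f(\hat x)+Q_K(\hat x)\le C\operatorname{opt}(K)$, where $C$ is an absolute constant.*

*Proof.* Let $\hat R(x)=\frac1\ell\sum_sZ_p(x,\xi^s)$. Lemma 1(c) applies to $Z_p(x,\cdot)$. If $R_p(x)>0$, it shows that $\mathbb P(Z_p(x,\xi)\le R_p(x)/4)\le1/4$. By Hoeffding's inequality, this event occurs in more than half of the scenarios with probability at most $e^{-\ell/8}$. Hence, with probability at least $0.9$, we have $\hat R(x)\ge R_p(x)/8$ for all $x$.

Markov's inequality at a minimizer of $f+R_p$ shows that $f(\hat x)+\hat R(\hat x)\le10\nu$ with probability at least $0.9$. On both events, $f(\hat x)+R_p(\hat x)\le80\nu$, and Theorem 1(a) completes the proof. $\square$

For identically distributed costs the formula can be explicit. In the next result the combinatorial structure enters only through $Q_\infty$ and the solution size.

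**Corollary 2.** *Let $Y\subseteq\{0,1\}^n$ be any nonempty family of vectors with exactly $r\ge1$ ones. Let $g(y,\xi)=\xi^\top y$, where the $\xi_i$ are independent and uniform on $[0,1]$. Then, with absolute constants,*
$$
Q_K=\Theta\big(Q_\infty+rK^{-1/r}\big).
$$
*Moreover, for $\varepsilon\in(0,1]$ we have $Q_K\le(1+19\varepsilon)Q_\infty$ whenever $K\ge\varepsilon^{-1}\big(r/(\varepsilon^2Q_\infty)\big)^r$.*

*Proof.* For $0\le t\le r$ we have $(t/r)^r\le\mathbb P(\xi^\top y\le t)\le t^r/r!\le(et/r)^r$. So all policies have the same quantile $q_p$, which lies between $rp^{1/r}/e$ and $rp^{1/r}$. Since $\max\{Q_\infty,q_p\}\le R_p\le Q_\infty+q_p$, Theorem 1(a) gives the first claim.

For the second, apply Proposition 2 with $y^j$ optimal for $\xi^j$, $p=(\varepsilon^2Q_\infty/r)^r$ and $\eta=\varepsilon/(1+\varepsilon)$. Then $A=Q_\infty$, $B\le\varepsilon^2Q_\infty$, $1/\eta\le2/\varepsilon$ and $4/(\eta pK)\le8$. $\square$

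For the $r\times r$ assignment problem, $Q_\infty=\Theta(1)$ (Walkup 1979). Hence $Q_K=\Theta(1+rK^{-1/r})$ for all $K$.

The following examples show that Theorem 1 fails if either half of Assumption 1 is removed. In both, $g(y,\xi)=\xi^\top y$ and $p=1/(2K)$.

**Example 1** (dependent NBU parameters). Let $Y$ consist of the $n\ge2K$ unit vectors. Let $I$ be uniform on $\{1,\dots,n\}$ and let $V$ be independent and uniform on $[0,1]$. Set $\xi_I=V/n$ and $\xi_i=1/n+(1-1/n)V$ for $i\ne I$. Every $\xi_i$ is uniform on $[0,1]$, and $R_p=1/(2K)$. Any $K$ policies miss the index $I$ with probability at least $1/2$, so $Q_K\ge1/4$.

**Example 2** (independent parameters that are not NBU). Let $n=3r$ and $K=2^r$. Let $Y$ contain all binary vectors with $r$ ones, and let $\xi$ be uniform on $\{0,1\}^n$. All quantiles $q_p(y)$ vanish, so $R_p=Q_\infty\le re^{-r/6}$ by Hoeffding's inequality. Distinguish whether $\xi$ has more than $1.65r$ zeros. The probability that one of $K$ given policies has cost zero is then at most
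$$
\mathbb P\big(\operatorname{Bin}(3r,\tfrac12)>1.65r\big)+K2^{-r}\,\mathbb P\big(\operatorname{Bin}(2r,\tfrac12)\le0.65r\big).
$$
This tends to zero as $r\to\infty$. Thus $Q_K\ge1-o(1)$, while $R_p\to0$.

### 3.4 Uncertainty in the constraints

Now let $y\in Y$ be feasible in scenario $\xi$ if and only if $h(y,\xi)\le1$, where $h\ge0$ is continuous and satisfies Assumption 2. Any number of capacity constraints with uncertain nonnegative weights has this form, with $h$ the largest ratio of load to capacity. Define
$$
g_\lambda(y,\xi):=\begin{cases}g(y,\xi)&\text{if }h(y,\xi)\le\lambda,\\+\infty&\text{otherwise.}\end{cases}
$$
In this subsection, $q_p$, $Z_p$ and $(p,k)$-samples are defined with $g_1$ in place of $g$, using $\inf\emptyset=+\infty$. Measurable minimizers still exist, since $g_1$ is lower semicontinuous.

**Theorem 2.** *Let Assumption 1 hold, and let $g$ and $h$ satisfy Assumption 2. For $\varepsilon\in(0,1)$, let $y^1,\dots,y^k$ be an $(\varepsilon/K,k)$-sample with $k=\lceil K/\varepsilon^2\rceil$. Then, for all $\bar y^1,\dots,\bar y^K\in Y$ and all $t>0$,*
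$$
\mathbb P\Big(\min_{j\le k}g_4(y^j,\xi)>4t\Big)\le\mathbb P\Big(\min_{j\le K}g_1(\bar y^j,\xi)>t\Big)+2\varepsilon .
$$

*Proof.* Let $p=\varepsilon/K$ and $\varphi(y,u)=\max\{g(y,u)/t,\,h(y,u)\}$. This function is monotone and sublinear in $u$. Put $\Phi_j(u)=\min_{i\le j}\varphi(y^i,u)$, with $\Phi_0=+\infty$. We must bound $\mathbb P(\Phi_k(\xi)>4)$.

The events
$$
D_j=\{\Phi_j(\xi)>2\ge\varphi(y^{j+1},\xi)\},\qquad j=0,\dots,k-1,
$$
are disjoint. Write $y=y^{j+1}$ and $a=\xi^{j+1}$. If $Z_p(a)\le t$, then $\varphi(y,a)\le1$, and $\varphi(y,\zeta)\le1$ holds with probability at least $p$ for an independent scenario $\zeta$. By monotonicity and subadditivity, $D_j$ occurs whenever
$$
Z_p(a)\le t,\qquad\Phi_j(\xi\wedge a)>2,\qquad\varphi\big(y,(\xi-a)^+\big)\le1 .
$$
Lemma 1(b), and then Lemma 1(a) with two equal weights, give
$$
\begin{aligned}
\mathbb P(D_j)&\ge p\,\mathbb P\big(Z_p(a)\le t,\ \Phi_j(\xi\wedge a)>2\big)\\
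&\ge p\big[\mathbb P(\Phi_j(\xi)>4)-\mathbb P(Z_p(\xi)>t)\big].
\end{aligned}
$$
Sum over $j$ and use $\Phi_j\ge\Phi_k$. We obtain
$$
\mathbb P(\Phi_k(\xi)>4)\le\mathbb P(Z_p(\xi)>t)+\frac1{pk}.
$$
Here $1/(pk)\le\varepsilon$. By Proposition 1, $\mathbb P(Z_p(\xi)>t)\le\mathbb P(\min_jg_1(\bar y^j,\xi)>t)+\varepsilon$. $\square$

The sample does not depend on $t$. Letting $t\to\infty$ gives the same comparison for the probability that no prepared policy is feasible, again with capacities enlarged fourfold for the sample.

## 4 A sampling-based method

To turn Theorem 1 into an efficient algorithm, we must handle the quantile in (2). In this section $x$ is fixed, $Y\subseteq\{0,1\}^n$ and $g(y,\xi)=\xi^\top y$. The $\xi_i$ are independent, and each is a nonnegative constant or has a log-concave density on $[0,\infty)$.

Let $\mu=\mathbb E\xi$. If $Q_1=\min_{y\in Y}\mu^\top y$ is zero, one policy is optimal, so we assume $Q_1>0$. Let $\mu_-$ and $\mu_+$ be the smallest and largest positive entries of $\mu$. Throughout, $p=1/(2K)$ and $b=\ln(2K)$.

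### 4.1 Computation of quantile bounds

For $\beta\ge0$ define
$$
m_i(\beta):=\frac{\mathbb E[\xi_ie^{-\beta\xi_i}]}{\mathbb E[e^{-\beta\xi_i}]},\qquad d_i(\beta):=-\ln\mathbb E[e^{-\beta\xi_i}]-\beta m_i(\beta).
$$
These are the mean and the relative entropy of the exponentially tilted law of $\xi_i$. In particular, $d_i(\beta)\ge0$ and $d_i(0)=0$. We count arithmetic operations on real numbers, including rounding, and assume that $\xi$ can be sampled and $m_i,d_i$ evaluated.

We use the grid
$$
\Gamma:=\{0\}\cup\Big(\Big\{\big(1+\tfrac1{4b}\big)^j:j\in\mathbb Z\Big\}\cap\Big[\frac1{16n\mu_+},\frac{2Kb}{\mu_-}\Big]\Big),
$$
which has $O(b\ln(2nK\mu_+/\mu_-))$ elements. The next lemma replaces the quantile by a linear cost and one knapsack constraint.

**Lemma 2.** *Let $y\in Y$.*

*(a) For every $\beta\ge0$, we have $\mathbb P\big(\xi^\top y\le6\,m(\beta)^\top y\big)\ge\frac15e^{-d(\beta)^\top y}$.*

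*(b) Some $\beta\in\Gamma$ satisfies $m(\beta)^\top y\le4q_p(y)$ and $d(\beta)^\top y\le b$.*

*Proof.* Write $W=\xi^\top y$, $M(\beta)=m(\beta)^\top y>0$ and $D(\beta)=d(\beta)^\top y$. Then $\mathbb Ee^{-\beta W}=e^{-D-\beta M}$. Let $\mathbb P_\beta$ be the probability measure with density $e^{D+\beta M-\beta W}$ relative to $\mathbb P$. Under $\mathbb P_\beta$ the coordinates are still independent and log-concave or constant. So $W$ is log-concave or constant, with mean $M$.

(a) A log-concave random variable is at least its mean with probability at least $1/e$ (Lovász and Vempala 2007). Together with Markov's inequality, this gives $\mathbb P_\beta(M\le W\le6M)\ge1/e-1/6>1/5$. On this event, $d\mathbb P/d\mathbb P_\beta\ge e^{-D}$.

(b) Let $t=q_p(y)$. Lemma 1(c) and Markov's inequality give $\mu_-/(2K)\le t\le2n\mu_+$.

Differentiation gives $M'=-\operatorname{Var}_\beta W$ and $D'=\beta\operatorname{Var}_\beta W\ge0$. Since $W$ is NBU under $\mathbb P_\beta$,
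$$
\tfrac12\mathbb E_\beta W^2=\int_0^\infty\!\!\int_0^\infty\mathbb P_\beta(W>u+v)\,du\,dv\le M^2 .
$$
Hence $\operatorname{Var}_\beta W\le M^2$, that is, $(1/M)'\le1$.

The Chernoff bound $p\le e^{\beta t}\,\mathbb Ee^{-\beta W}$ reads
$$
D(\beta)+\beta\,(M(\beta)-t)\le b. \tag{5}
$$
Therefore $\beta^*=\min\{\beta\ge0:M(\beta)\le2t\}$ exists and is at most $b/t$. If $\beta^*=0$, take $\beta=0$. Otherwise $M(\beta^*)=2t$, and (5) gives $D(\beta^*)\le b$.

Let $\beta$ be the largest element of $\Gamma$ not exceeding $\beta^*$. We claim that $\beta^*-\beta\le1/(4t)$. This is clear if $\beta^*\le1/(4t)$. If not, then $1/(8n\mu_+)<\beta^*\le2Kb/\mu_-$. The ratio of the grid is less than two, so $\beta>0$ and $\beta^*-\beta\le\beta^*/(4b)\le1/(4t)$.

It follows that $1/M(\beta)\ge1/(2t)-1/(4t)=1/(4t)$ and $D(\beta)\le D(\beta^*)\le b$. $\square$

### 4.2 Algorithm and correctness

Lemma 2 leads to the budgeted problem
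$$
\min\{c^\top y:\ y\in Y,\ d^\top y\le b\},\qquad c,d\ge0. \tag{6}
$$

**Definition 2.** *An $(\alpha,b')$-solver for (6) returns either nothing or some $y\in Y$ with $d^\top y\le b'$. If (6) is feasible with value $c^*$, it must return such a $y$ with $c^\top y\le\alpha c^*$.*

**Algorithm 1** `QuantileSampling`

INPUT: $K$, the number $k$ of policies to output, an $(\alpha,b')$-solver

OUTPUT: policies $y^1,\dots,y^k$

For $j=1,\dots,k$, independently:

1. Draw a scenario $\xi^j$.
2. For each $\beta\in\Gamma$, call the solver with $c=\xi^j+m(\beta)$ and $d=d(\beta)$.
3. Let $y^j$ be the returned solution whose value $c^\top y$ is smallest. Denote this value by $V^j$.

The call with $\beta=0$ always returns a solution, because $d(0)=0$.

**Proposition 3.** *The output of Algorithm 1 has expected cost at most $120\,\alpha\,(1+40e^{b'}/k)\,Q_K$.*

*Proof.* Apply Lemma 2(b) to a minimizer in (2) for $\xi^j$. This shows that $V^j\le5\alpha Z_p(\xi^j)$, so $\mathbb EV^j\le10\alpha Q_K$ by Proposition 1.

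Let $\beta^j$ be the grid point that produced $y^j$, and put $p'=e^{-b'}/5$. Lemma 2(a) gives $q_{p'}(y^j)\le6\,m(\beta^j)^\top y^j$. We apply Proposition 2 with $p'$ and $\eta=1/2$. Since $A+B/6\le\mathbb EV^1$, the expected cost is at most
$$
2A+2B\Big(1+\frac8{p'k}\Big)\le12\big(1+40e^{b'}/k\big)\,\mathbb EV^1. \tag{7}
$$
$\square$

A *nominal oracle* returns a minimizer of $w^\top y$ over $Y$ for any given $w\ge0$.

**Theorem 3.** *For binary linear problems with independent nonnegative log-concave costs, the following can be computed in randomized time polynomial in $n$, $K$ and $\ln(\mu_+/\mu_-)$.*

*(a) If $Y$ is the set of $s$–$t$ paths, spanning trees or perfect matchings of a graph: $K$ policies of expected cost $O(1)\cdot Q_K$.*

*(b) If $Y$ is given by a nominal oracle and $\varepsilon\in(0,1]$: at most $K^{1+\varepsilon}$ policies of expected cost $O(1/\varepsilon)\cdot Q_K$. One can also compute $K$ policies of expected cost $O(\ln 2K)\cdot Q_K$.*

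*All implied constants are absolute.*

*Proof.* We construct solvers for (6). In our calls $c^*>0$, since $Q_1>0$. If $c_i$ is the largest cost used by an optimal solution, then $c_i\le c^*\le nc_i$.

(a) We use standard rounding, as in Papadimitriou and Yannakakis (2000). For each candidate $c_i>0$, delete the items $j$ with $c_j>c_i$ or $d_j>b$. Round $c$ down to multiples of $c_i/n$ and $d$ down to multiples of $1/n$, and solve the rounded problem exactly. Each solution found has $d^\top y\le b+1$. For the correct candidate it has $c^\top y\le c^*+c_i\le2c^*$. Returning the cheapest one gives a $(2,b+1)$-solver, and Proposition 3 with $k=K$ gives a constant ratio.

After scaling, the rounded coefficients are integers of size at most $n\max\{1,b\}$. For paths, the rounded problem is solved by dynamic programming. For trees and matchings, encode both objectives in one polynomially bounded integer weight and enumerate the target values. A spanning tree of prescribed weight can be found in pseudo-polynomial time (Barahona and Pulleyblank 1987). The same holds for perfect matchings by a randomized algorithm whose only error is to miss a solution (Mulmuley et al. 1987).

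For matchings, reduce the error probability in each round $j$ to $1/K$ by repetition, and answer the call with $\beta=0$ exactly. Then $V^j\le(\xi^j+\mu)^\top y_0$ always holds, where $y_0$ minimizes $\mu^\top y$. So errors add at most $2Q_1/K$ to $\mathbb EV^j$. By Lemma 1(c), every policy has $q_p(y)\ge pQ_1$. Thus $Q_1\le R_p/p\le4KQ_K$, and (7) still gives a constant ratio.

(b) We use a parametric Lagrangian argument, as in Marathe et al. (1998). Among the numbers $\tau=2^jc_i$ with $c_i>0$ and $0\le j\le\lceil\log_2n\rceil$, one satisfies $c^*\le\tau\le2c^*$. For this $\tau$, a minimizer $y$ of $(c+\frac\tau{\varepsilon b}d)^\top y$ has value at most $\tau(1+1/\varepsilon)$. Hence
$$
d^\top y\le(1+\varepsilon)b\qquad\text{and}\qquad c^\top y\le2(1+1/\varepsilon)c^*.
$$
Try all $\tau$ and return the cheapest solution that satisfies the first inequality. This is a $(2+2/\varepsilon,(1+\varepsilon)b)$-solver.

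For $k=\lfloor K^{1+\varepsilon}\rfloor$ we have $e^{b'}/k\le8$, and Proposition 3 gives the first claim. For the second, take $\varepsilon=\min\{1,1/b\}$ and $k=K$, so that $e^{b'}/k\le2e$. $\square$

**Remark 2.** *In case (a), a single round of Algorithm 1 estimates $Q_K$ within a constant factor with probability $0.9$. Its running time is polynomial in $\ln K$ rather than $K$, so a planner can compare values of $K$ before constructing any list. Indeed, Markov's inequality bounds $V^1$ from above. For the other direction, $V^1\ge Z'(\xi^1)$, where*
$$
Z'(u)=\min\{(u+m(\beta))^\top y:\ \beta\in\Gamma,\ y\in Y,\ d(\beta)^\top y\le b+1\}.
$$
*Inequality (7), applied to exact minimizers, gives $Q_K=O(\mathbb EZ'(\xi))$. Lemma 1(c) gives $\mathbb P(Z'(\xi)\le\delta\,\mathbb EZ'(\xi))\le\delta$ for all $\delta>0$.*

### 4.3 Limits of the nominal oracle

The trade-off in Theorem 3(b) is optimal up to a constant factor.

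**Theorem 4.** *Fix positive integers $L$ and $\sigma$. For all sufficiently large $K$ there is a vector $\xi$ of $n=O_{L,\sigma}(K)$ independent costs, each constant or exponential, with the following property. Consider any randomized algorithm that accesses $Y$ only through at most $K^\sigma$ calls to a nominal oracle and always returns at most $K^{1+1/(8L)}$ elements of $Y$. For some $Y$ and some nominal oracle for it, the expected cost of the output is at least $\frac L4Q_K$.*

The proof is given in the Appendix. With $\varepsilon=1/(8L)$, the ratio is at least $1/(32\varepsilon)$. In particular, polynomially many nominal solves cannot give a constant ratio with $K$ policies. Some further access to $Y$, such as the budget constraint used in Theorem 3(a), is necessary.

## 5 Conclusions

For independent NBU parameters and nonnegative monotone sublinear costs, $K$-adaptability is equivalent, up to an absolute constant, to full adaptability with a quantile penalty on each policy. This equivalence describes the optimal cost for every $K$. It also reduces the choice of the first stage to an ordinary two-stage problem and produces the policies by independent sampling.

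The results are theoretical, and we have not optimized the constants, which are large in Section 4. Proposition 1 gives a lower bound that depends on $K$ for any independent parameters and monotone costs, and it may be useful in exact methods.

We leave two questions open. The first is whether (1) holds for nonnegative linear costs under every jointly log-concave distribution. The second is the best ratio attainable with $K$ policies and a nominal oracle, which by Theorems 3 and 4 is unbounded but at most $O(\log K)$.

## References

R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3):795–815, 2021.

F. Barahona and W. R. Pulleyblank. Exact arborescences, matchings and cycles. *Discrete Applied Mathematics*, 16(2):91–99, 1987.

R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

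J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. *Journal of Applied Probability*, 22(3):556–569, 1985.

D. Bertsimas and C. Caramanis. Finite adaptability in multistage linear optimization. *IEEE Transactions on Automatic Control*, 55(12):2751–2766, 2010.

C. Buchheim and J. Pruente. K-adaptability in stochastic combinatorial optimization under objective uncertainty. *European Journal of Operational Research*, 277(3):953–963, 2019.

A. De, S. Nadimpalli, R. O'Donnell, and R. A. Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664, 2024.

S. Dereich, F. Fehringer, A. Matoussi, and M. Scheutzow. On the link between small ball probabilities and the quantization problem for Gaussian measures on Banach spaces. *Journal of Theoretical Probability*, 16:249–265, 2003.

F. Donnini, M. De Santis, and J. Kurtz. K-adaptability for two-stage stochastic optimization. Preprint.

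M. Drygala, S. Lattanzi, A. Maggiori, M. Stouras, O. Svensson, and S. Vassilvitskii. Data-driven solution portfolios. arXiv:2412.00717, 2024.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

R. Khir, A. Erera, and A. Toriello. Plan-based adaptability for stochastic resource allocation. arXiv:2612.12128, 2026.

J. Kleinberg, C. Papadimitriou, and P. Raghavan. Segmentation problems. *Journal of the ACM*, 51(2):263–280, 2004.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358, 2007.

S. Lovett, K. Wu, and J. Zhang. Decision list compression by mild random restrictions. arXiv:1909.10658, 2020.

E. Malaguti, M. Monaci, and J. Pruente. K-adaptability in stochastic optimization. *Mathematical Programming*, 196:567–595, 2022.

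M. V. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. J. Rosenkrantz, and H. B. Hunt III. Bicriteria network design problems. *Journal of Algorithms*, 28(1):142–171, 1998.

K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

S. Nadimpalli. Optimal sparsification of Gaussian processes. arXiv:2606.19763, 2026.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.

C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS*, pages 86–92, 2000.

Z. Rezaei, N. Wei, and E. Han. Scalable finite adaptability via polyhedral partition and learning. arXiv:2606.06927, 2026.

R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

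D. W. Walkup. On the expected value of a random assignment problem. *SIAM Journal on Computing*, 8:440–442, 1979.

## A Proof of Theorem 4

We hide $K$ good policies in a family of poor ones, so that the oracle almost never has to return a good one. We identify policies with sets of items and write $w(y)=w^\top y$. All asymptotics are for $K\to\infty$ with $L$ and $\sigma$ fixed.

**The instance.** Fix a multiple $r$ of $4L$ with $r>2\sigma+2$, and let $r'=r+r/(4L)$. The items form two disjoint sets $U$ and $V$, each of size $rK$. Items in $U$ cost $1$. Items in $V$ have independent exponential costs with mean $M=K^{1/r}/2\ge1$.

Let $Y_0$ consist of all $Lr$-subsets of $U$ and all $r'$-subsets of $V$. Partition $U$ and $V$ uniformly at random into blocks $U_1,\dots,U_K$ and $V_1,\dots,V_K$ of size $r$, and put
$$
Y_1=Y_0\cup\{U_j\cup V_j:\ j=1,\dots,K\}.
$$

**Claim 1.** *The set $Y_1$ has $Q_K\le3.2r$.*

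*Proof.* All items of $V_j$ cost at most $1$ with probability $(1-e^{-1/M})^r\ge(2M)^{-r}=1/K$. These events are independent over $j$. So one of the policies $U_j\cup V_j$ costs at most $2r$ with probability at least $1-1/e$. Lemma 1(c) gives $Q_K\le2r/(1-1/e)\le3.2r$. $\square$

**Claim 2.** *Every list of at most $K^{1+1/(8L)}$ elements of $Y_0$ has expected cost at least $(1-o(1))Lr$.*

*Proof.* An $Lr$-subset of $U$ costs $Lr$. An $r'$-subset of $V$ costs less than $Lr$ with probability at most
$$
(Lr/M)^{r'}=(2Lr)^{r'}K^{-1-1/(4L)}.
$$
A union bound proves the claim. $\square$

For $w\ge0$, let $y_U$ consist of the $Lr$ items of smallest weight in $U$, and let $y_V$ consist of the $r'$ items of smallest weight in $V$. Ties are broken by a fixed rule. Call $w$ *revealing* if $|U_j\cap y_U|>r/2$ or $|V_j\cap y_V|>r/2$ for some $j$.

**Claim 3.** *If $w$ is not revealing, the cheaper of $y_U$ and $y_V$ minimizes $w$ over $Y_1$.*

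*Proof.* It clearly minimizes $w$ over $Y_0$. Fix $j$. At least $r/2$ items of $U_j$ lie outside $y_U$. So every item of $y_U$ has weight at most $2w(U_j)/r$, and $w(y_U)\le2L\,w(U_j)$.

In the same way, every item of $y_V$ has weight at most $2w(V_j)/r$. The $r$ lightest items of $y_V$ have total weight at most $w(V_j)$. Hence
$$
w(y_V)\le w(V_j)+(r'-r)\frac{2w(V_j)}r=\Big(1+\frac1{2L}\Big)w(V_j).
$$
Combining the two bounds gives
$$
\min\{w(y_U),w(y_V)\}\le\frac1{2L}w(y_U)+\Big(1-\frac1{2L}\Big)w(y_V)\le w(U_j)+w(V_j).\qquad\square
$$

Let the oracle for $Y_0$ return the cheaper of $y_U$ and $y_V$. By Claim 3, the oracle for $Y_1$ can give the same answer to every query that is not revealing. By a union bound, a fixed query is revealing with probability at most
$$
2K\binom r{r/2}\Big(\frac{2L}K\Big)^{r/2}=O(K^{1-r/2}).
$$

Run the algorithm on $Y_0$. Its queries are independent of the random partitions, so the probability that one of them is revealing is $O(K^{\sigma+1-r/2})=o(1)$. If none is, the run on $Y_1$ with the same random bits is identical, and its output lies in $Y_0$.

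By Claim 2, the expected cost on $Y_1$, averaged over the partitions, is at least $(1-o(1))Lr$. Some fixed pair of partitions attains this bound. By Claim 1, the cost on that instance is at least $\frac L4Q_K$ for all sufficiently large $K$. $\square$
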